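\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\def\E{{\rm E}}
\allowdisplaybreaks

\begin{document}

\title{Tight Bounds on the Capacity Gain from Zero-Delay Edges in Gaussian Networks with Independent Noises and Crosstalk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian networks whose edges are operated in $\alpha$ stages, in a fixed order, within every time slot. A node may use what it receives in one stage to encode in a later stage of the same slot. Fong showed that such zero-delay edges do not enlarge the multicast capacity region when the edges are independent AWGN channels. We keep the noises independent but allow linear crosstalk between the edges. Zero-delay edges can then multiply the capacity by a factor arbitrarily close to $\alpha$, and never by more than $\alpha$. The factor is approached by suitably designed large networks with one source, one destination and single-antenna nodes. With several sources and one destination, the sum capacity can gain a factor $(1-\varepsilon)\alpha$ in a network of size polynomial in $\alpha$, for each fixed $\varepsilon>0$. Hence the gain can be polynomial in the number of nodes. The main step is a converse for unit-delay codes that does not come from a cut.
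\end{abstract}

\section{Introduction}
This paper asks how much capacity a network loses when its relays must wait one time slot before reacting to what they hear. In the edge-delay model of Fong~\cite{Fong}, the edges are operated in a fixed order within each slot, so an edge operated early incurs no delay on an adjacent edge operated later. Fong proved that multimessage multicast networks with independent channels still obey the classical cut-set bound. When each edge is a separate discrete memoryless or additive white Gaussian noise (AWGN) channel, he deduced that zero-delay edges leave the capacity region unchanged.

Independence of the channels combines two assumptions. The noises are independent, and no input affects the output of another channel. The two-relay example in~\cite{Fong} shows that without the first assumption, zero-delay edges can raise the capacity from zero to one bit. We determine the largest possible gain in Gaussian networks when only the second assumption is dropped, as it is in the usual model of a wireless network.

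\subsection{Two Motivating Examples}
\subsubsection{A bus with separate receivers}
Let $\alpha$ senders of power $P$ take turns adding their signals to a bus. After sender~$t$ has added $X_t$, the bus carries $B_t$. Receiver~$t$ and helper~$t$ observe $B_t$ in noise, and the helper adds a signal of its own before sender $t+1$ does. A helper with zero delay can add the negative of its observation. This clears the bus, so every receiver obtains about $\frac12\log P$ bits per slot from its sender. A helper with unit delay cannot reduce the entropy of the bus by more than half a bit per slot (Lemma~\ref{lemHelper} below). The $\alpha$ pairs must then share about $\frac12\log P$ bits.

\subsubsection{The same bus with a common destination}
Now merge the receivers into one destination. The helpers can stay silent, since the destination recovers $X_t$ from $B_t-B_{t-1}$ up to noise. The factor $\alpha$ disappears. This is the difficulty in the multicast setting of~\cite{Fong}: a destination wants every message, so interference is useful to it. Our networks stop the interference from being passed on to the destination.

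\subsection{Main Contribution and Related Work}
We prove that the supremum of the ratio between the zero-delay capacity and the unit-delay capacity is exactly $\alpha$, over all $\alpha$-stage Gaussian networks with independent noises. This remains true with one source and one destination. With several sources, we obtain a sum-capacity gain of order $N^{1/6}$ on $N$ nodes. The upper bound is an elementary interleaving argument, and the contribution lies in the matching constructions. In them, the only zero-delay operation is multiplication by $-1$. The channel gains are chosen so that this cancels interference exactly, and we make no claim about generic gains.

El Gamal, Hassanpour and Mammen~\cite{EHM} showed that a single Gaussian relay without delay can exceed the classical cut-set bound. Cut-set bounds that remain valid without delay were given by Baik and Chung~\cite{BC}, Fong and Yeung~\cite{FY} and Kramer~\cite{Kramer}. For interference channels, where the destinations want different messages, an instantaneous relay is known to multiply the degrees of freedom by $3/2$ in the setting of~\cite{LJ} and by $2$ in that of~\cite{CD}. We know of no earlier example with independent Gaussian noises and a common destination in which the gain is proportional to the number of stages. In the other direction, Effros~\cite{Effros} showed that the sizes of positive delays do not affect the capacity region of a network of independent channels.

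Several of our tools come from earlier work. That strictly causal feedback preserves entropy is familiar from Gaussian feedback capacity~\cite{CP} and from control~\cite{MD}. Wydaeghe~\cite{Wyd}, in proving that Gaussian network capacity is uncomputable, embeds an interference channel in a network with one source and one destination. He uses coherent combining to test what a receiver knows, and total correlation to control coordination by the source. We use both ideas. His bound on the total correlation is useful when the rate is close to the total capacity of the links entering the branches. Our converse concerns rates that are a fraction $1/\alpha$ of what the branches can carry, so we reduce the total correlation by conditioning on random samples, following Montanari~\cite{Mon} and Raghavendra and Tan~\cite{RT}. We also use the argument of Kaimanovich and Vershik~\cite{KV} that the entropy of a sum of independent terms has diminishing increments.

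\subsection{Paper Outline}
Section~\ref{secNotation} fixes the notation, and Section~\ref{secModel} gives the model and the results. Section~\ref{secUpper} proves the upper bound. Sections~\ref{secMulti} and~\ref{secSingle} construct the networks with several sources and with one source. Section~\ref{secAntenna} converts them to single-antenna networks, and Section~\ref{secEnd} lists open questions.

\section{Notation}\label{secNotation}
Logarithms are to base 2, and $[k]\triangleq\{1,\ldots,k\}$. For a code of length $n$, a signal written without a time index is the whole block in $\mathbb R^n$, or in $\mathbb R^{nw}$ for a bank of $w$ antennas. The letter $Z$ denotes standard Gaussian noise, and different receivers have independent noises. We let $h_0\triangleq\frac n2\log(2\pi e)$.

For a random vector $T\in\mathbb R^d$ and a random variable $\Gamma$, define
\[
\varphi(T|\Gamma)\triangleq I(T;T+Z|\Gamma)=h(T+Z|\Gamma)-h(Z),
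\]
where $Z$ is independent of $(T,\Gamma)$. We write $\varphi(T)$ when $\Gamma$ is constant. Since the Gaussian law maximizes entropy for a given second moment, every function $\psi$ satisfies
\begin{equation}
0\le\varphi(T|\Gamma)\le\frac d2\log\Big(1+\frac1d\,\E\|T-\psi(\Gamma)\|^2\Big).\label{maxent}
\end{equation}

The \emph{total correlation} of $T_1,\ldots,T_k$ given $\Gamma$ is $\sum_i h(T_i|\Gamma)-h(T_1,\ldots,T_k|\Gamma)$. It is the conditional relative entropy between the joint law and the product of the marginals. Hence it cannot increase when the family is replaced by functions of pairwise disjoint subfamilies. For $k=2$ it is the conditional mutual information.

\section{Gaussian Networks with Independent Noises and Crosstalk}\label{secModel}
\begin{Definition}
An \emph{$\alpha$-stage Gaussian network} consists of a node set $[N]$, an edge set $\mathcal E\subseteq[N]^2$, a surjective stage map $\tau:\mathcal E\to[\alpha]$, powers $P_e>0$, and real gains $G_{e,f}$ such that $G_{e,f}=0$ whenever $\tau(f)>\tau(e)$. In slot $k$, the tail of edge $e$ transmits $X_{e,k}$ and its head receives
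\begin{equation}
Y_{e,k}=\sum_{f\in\mathcal E}G_{e,f}X_{f,k}+Z_{e,k}.\label{model}
\end{equation}
The $Z_{e,k}$ are independent standard Gaussian variables.
\end{Definition}

\begin{Definition}
Join edges $e$ and $f$ if $G_{e,f}\ne0$ or $G_{f,e}\neq0$. The connected components are the \emph{channels} of the network. The \emph{depth} $L\le\alpha$ is the largest number of distinct stages that occur in one channel.
\end{Definition}

The independent AWGN channels of~\cite{Fong} correspond to a diagonal $G$, for which $L=1$.

\begin{Definition}
Each source holds an independent uniform message, and each destination must decode all messages. In a \emph{zero-delay code} of length $n$, the symbol $X_{(i,j),k}$ is a function of
\begin{enumerate}
\item the message of node $i$, if any, and everything it received before slot $k$;
\item the symbols $Y_{(\ell,i),k}$ with $\tau(\ell,i)<\tau(i,j)$.
\end{enumerate}
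A \emph{unit-delay code} uses only the first item. Both kinds must satisfy $\sum_kX_{e,k}^2\le nP_e$ almost surely for every $e$. The sets of rate tuples achievable with vanishing average error probability are denoted by $\mathcal C$ and $\mathcal C^{\mathbf 1}$ respectively. The corresponding sum capacities are $C$ and $C^{\mathbf 1}$.
\end{Definition}

\begin{Theorem}\label{thmUpper}
Every Gaussian network of depth $L$ satisfies $\mathcal C\subseteq L\,\mathcal C^{\mathbf 1}$. In particular, $C\le\alpha C^{\mathbf 1}$.
\end{Theorem}

The next two theorems are our main results.

\begin{Theorem}\label{thmMulti}
For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ such that, for every $\alpha\ge2$, some $\alpha$-stage Gaussian network with several sources, one destination and at most $c_\varepsilon\alpha^6$ nodes satisfies
\[
C\ge(1-\varepsilon)\,\alpha\,C^{\mathbf 1}>0.
\]
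\end{Theorem}

\begin{Theorem}\label{thmSingle}
For every $\varepsilon\in(0,1)$ and every $\alpha\ge2$, some $\alpha$-stage Gaussian network with one source and one destination satisfies
\[
C\ge(1-\varepsilon)\,\alpha\,C^{\mathbf 1}>0.
\]
\end{Theorem}

Since $\alpha\le N^2$ and isolated nodes may be added freely, the theorems give the following.

\begin{Corollary}
Consider Gaussian networks with $0<C^{\mathbf 1}<\infty$. Over those with $\alpha$ stages, the supremum of $C/C^{\mathbf 1}$ equals $\alpha$. Over those with $N\ge2$ nodes, it lies between $cN^{1/6}$ and $N^2$ for an absolute constant $c>0$.
\end{Corollary}

\begin{Remark}
The comparison is with the true unit-delay capacity. We do not claim that the classical cut-set bound is exceeded by the factor $\alpha$.
\end{Remark}

\begin{Remark}\label{remAntenna}
It is convenient to describe networks by antennas. A \emph{transmit antenna} of node $i$ is an edge from $i$ to an idle node whose row of $G$ is zero. A \emph{receive antenna} is an edge from an idle node to $i$ whose column of $G$ is zero. Idle nodes affect nothing. If no node has more than $k$ antennas of either kind, then $k$ idle nodes suffice. We may also give a receive antenna any positive noise variance, by rescaling its gains.
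\end{Remark}

\section{Proof of Theorem~\ref{thmUpper}}\label{secUpper}
Fix a zero-delay code of length $n$. We interleave $\alpha$ copies of it with independent messages, indexed by $c\in\{0,\ldots,\alpha-1\}$. Time is divided into $(n+1)\alpha$ frames of $L$ slots each. \emph{Task} $(c,k,t)$ is to generate the stage-$t$ outputs of slot $k$ of copy $c$, and it is assigned to frame
\[
(k-1)\alpha+t+c.
\]
Each frame receives at most one task of each stage.

Consider a channel with stages $t_1<\cdots<t_d$, where $d\le L$. In the $i$th slot of a frame it serves the task $(c,k,t_i)$ of that frame, if there is one. Each of its edges $f$ with $\tau(f)\le t_i$ carries the symbol $X_{f,k}$ of copy $c$. The outputs of its stage-$t_i$ edges are recorded as the symbols $Y_{e,k}$ of copy $c$. All other inputs are zero and all other outputs are discarded.

The inputs needed for a task depend only on outputs recorded in earlier frames, so this is a unit-delay code. The recorded outputs obey~\eqref{model} with independent noises. Thus each copy behaves like the original code, and the error probability grows by a factor of at most $\alpha$. Each symbol is sent at most $L$ times, so edge $f$ spends energy at most $L\alpha nP_f$ in $L\alpha(n+1)$ slots. The rates are multiplied by $n/(L(n+1))$. Padding with silent slots gives codes of all lengths, and the theorem follows.

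\begin{Remark}
For $L=1$ this argument uses only that the channels are independent and memoryless. It therefore gives $\mathcal C=\mathcal C^{\mathbf 1}$ for the discrete networks of~\cite{Fong} as well, under arbitrary demands. This is the zero-delay counterpart of~\cite{Effros}. It transfers the network equivalence theorem of~\cite{KEM} to zero-delay edges operated in a fixed order, an extension suggested at the end of~\cite{Fong}.
\end{Remark}

\section{A Network with Several Sources and One Destination}\label{secMulti}
In this section we prove Theorem~\ref{thmMulti}. We use many buses and replace each receiver by $m$ \emph{listeners}. The destination hears only the average of what these listeners send, so it learns little beyond what they have in common. The listeners suffer interference from different sets of buses, which keeps them from agreeing on the interference.

\subsection{Network Model}
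Let $q$ be a prime, and let $m\le q$ and $w$ be positive integers. Set $P\triangleq3q\,4^w$. Fix $m$ parallel classes of lines in the plane $\mathbb F_q^2$, and let $\ell_1(j),\ldots,\ell_m(j)$ be the chosen lines through a point $j$. There is one bus for each $j\in\mathbb F_q^2$. Its signals are
\begin{equation}
V_{0,j}\triangleq0,\qquad B_{t,j}\triangleq V_{t-1,j}+X_{t,j}\quad(t\le\alpha),\qquad V_{t,j}\triangleq B_{t,j}+A_{t,j}\quad(t<\alpha).\label{bus}
\end{equation}
These are abbreviations for sums of the inputs $X_{t,j}$ and $A_{t,j}$ of the following nodes.
\begin{enumerate}
\item \emph{Source} $(t,j)$, for $t\in[\alpha]$, transmits $X_{t,j}$ with power $P$ and receives nothing.
\item \emph{Helper} $(t,j)$, for $t\in[\alpha-1]$, receives $O_{t,j}=B_{t,j}+Z_{t,j}$ and transmits $A_{t,j}$ with power $P$.
\item \emph{Listener} $(t,j,a)$, for $t\in[\alpha]$ and $a\in[m]$, receives
\begin{equation}
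Y_{t,j,a}=X_{t,j}+\sum_{i\in\ell_a(j)}V_{t-1,i}+\sqrt m\,Z_{t,j,a}.\label{listener}
\end{equation}
It transmits $U_{t,j,a}\in\mathbb R^{nw}$ on $w$ antennas of power $1$ each.
\item The \emph{destination} transmits nothing. For each $(t,j)$ it has $w$ antennas, which receive
\begin{equation}
D_{t,j}=\sqrt3\,\bar U_{t,j}+Z'_{t,j},\qquad\bar U_{t,j}\triangleq\frac1m\sum_{a}U_{t,j,a}.\label{dest}
\end{equation}
\end{enumerate}
Helper $(t,j)$ receives in stage $t$ and transmits in stage $t+1$. All other transmit antennas belong to stage $1$, and all other receive antennas to stage $\alpha$. No output depends on an input of a later stage.

\subsection{Achievability}\label{secAch}
Let every helper transmit $A_{t,j}=-O_{t,j}$ with zero delay. Then $V_{t,j}=-Z_{t,j}$. By~\eqref{listener}, listener $(t,j,a)$ sees $X_{t,j}$ in white Gaussian noise of variance at most $q+m\le2q$.

Fix $\rho<w$. Since $(P-3)/(2q)\ge4^w$, there are codes of rate $\rho$ and power $P-3$ that every listener decodes with vanishing error probability by the nearest-neighbor rule. Use $b+1$ blocks. In each of the first $b$ blocks, every source sends a fresh codeword. In the following block, each of its listeners splits the decoded message into $w$ parts and sends one part on each antenna, all listeners using the same codebooks. When the listeners agree, \eqref{dest} consists of $w$ AWGN channels with signal-to-noise ratio $3$. Each has capacity one bit, so the destination can decode every part.

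A helper observes a codeword of power $P-3$ plus independent white noise of variance at most $2$. We let it fall silent if it is about to exceed its energy budget. By the law of large numbers, this happens with vanishing probability. Letting the block length grow, and then letting $b\to\infty$ and $\rho\to w$, we obtain
\begin{equation}
C\ge\alpha q^2w.\label{achMulti}
\end{equation}

\subsection{Converse}
The unit delay enters only through the following lemma.

\begin{Lemma}\label{lemHelper}
Let $B\in\mathbb R^n$ be bounded, let $Z$ be independent of $(B,\Gamma)$, and let $O=B+Z$. Let $A=f(O)$ be bounded, where the $k$th coordinate of $f(o)$ depends only on $o_1,\ldots,o_{k-1}$. Then $V=B+A$ satisfies
\[
\varphi(B|\Gamma)\le\varphi(V|\Gamma)+n/2.
\]
\end{Lemma}
\begin{IEEEproof}
The map $o\mapsto o+f(o)$ shifts each coordinate by a function of the earlier ones. It is therefore a bijection that preserves Lebesgue measure, and it sends $O$ to $V+Z$. Let $Z'$ be a fresh noise. Then
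\begin{align*}
\varphi(B|\Gamma)+h_0=h(V+Z|\Gamma)&=I(V+Z;V+Z'|\Gamma)+h(V+Z|V+Z',\Gamma)\\
&\le I(V,Z;V+Z'|\Gamma)+h(Z-Z')\\
&=\varphi(V|\Gamma)+h_0+n/2.
\end{align*}
\end{IEEEproof}

Fix a unit-delay code of length $n$, and let $W$ be the tuple of messages. Each signal in~\eqref{bus} has norm at most $2\alpha\sqrt{nP}$. By~\eqref{maxent}, any sum of at most $q$ of them has $\varphi\le n\Lambda$, where
\[
\Lambda\triangleq\tfrac12\log(1+4\alpha^2q^2P).
\]
The noises of the destination are independent of $W$ and of all inputs, so
\begin{equation}
I\big(W;(D_{t,j})_{t,j}\big)\le\sum_{t,j}\big(h(D_{t,j})-wh_0\big).\label{split}
\end{equation}

Fix $(t,j)$. Write $X,B,D,\bar U$ for the signals with this index, and let $V\triangleq V_{t-1,j}$. The outputs of the listeners are $Y=(Y_a)_{a\in[m]}$, where
\[
Y_a=B+S_a+\sqrt m\,Z_a,\qquad S_a\triangleq\sum_{i\in\ell_a(j)\setminus\{j\}}V_{t-1,i}.
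\]
Different buses depend on disjoint sets of messages and noises, and the lines through $j$ meet only at $j$. Also, $V$ does not depend on source $(t,j)$. Hence $X,V,S_1,\ldots,S_m$ are mutually independent.

In particular, the inputs of the $m$ listeners are independent given $B$, so $\E\|\bar U-\E[\bar U|B]\|^2\le nw/m$. By data processing and~\eqref{maxent},
\begin{equation}
h(D)-wh_0=I(B;D)+\varphi(\sqrt3\,\bar U|B)\le I(X;Y)+I(V;Y|X)+\frac{3nw}{m}.\label{agree}
\end{equation}
The two mutual informations satisfy
\begin{align}
I(X;Y)&\stackrel{\text{(a)}}{\le}I\big(X;(B+\sqrt m\,Z_a)_{a}\big)\stackrel{\text{(b)}}{=}I(X;B+Z)=\varphi(B)-\varphi(V),\label{signal}\\
I(V;Y|X)&\stackrel{\text{(c)}}{\le}\sum_{a=1}^mI\Big(V_{t-1,j};\sum_{i\in\ell_a(j)}V_{t-1,i}+\sqrt m\,Z\Big),\label{interference}
\end{align}
where
\begin{enumerate}
\item[(a)] follows by revealing $S_1,\ldots,S_m$;
\item[(b)] holds because the mean of the $m$ observations is a sufficient statistic and has unit noise variance;
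\item[(c)] holds because the vectors $Y_a-X$ are independent given $V$, and together with $V$ they are independent of $X$.
\end{enumerate}

We now sum these bounds. For each line $\ell$, independence of the buses gives
\[
\sum_{j\in\ell}I\Big(V_{t-1,j};\sum_{i\in\ell}V_{t-1,i}+\sqrt m\,Z\Big)\le I\Big((V_{t-1,j})_{j\in\ell};\sum_{i\in\ell}V_{t-1,i}+\sqrt m\,Z\Big)\le n\Lambda.
\]
There are $mq$ chosen lines, so the sum of~\eqref{interference} over all $(t,j)$ is at most $\alpha mq\,n\Lambda$. For each $j$, Lemma~\ref{lemHelper} bounds the sum of~\eqref{signal} over $t$ by
\[
\varphi(B_{\alpha,j})+\sum_{t=1}^{\alpha-1}\big(\varphi(B_{t,j})-\varphi(V_{t,j})\big)\le n\Lambda+\frac{\alpha n}{2}.
\]
Together with~\eqref{split}, \eqref{agree} and Fano's inequality, this yields
\begin{equation}
C^{\mathbf 1}\le q^2\Big(\Lambda+\frac\alpha2+\frac{\alpha m\Lambda}{q}+\frac{3\alpha w}{m}\Big).\label{convMulti}
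\end{equation}

\subsection{Choosing the Parameters}
Let $\delta\triangleq\varepsilon/4$ and $m\triangleq\lceil3\alpha/\delta\rceil$. Let $q$ be the least prime with $q\ge\alpha m/\delta$, and let $w\triangleq\lceil(\alpha+3\log q)/\delta\rceil$. Since $q\ge\max\{\alpha,16\}$, we have $\Lambda\le w+3\log q$, and so $\Lambda+\alpha/2\le(1+\delta)w$. The last two terms in the parentheses of~\eqref{convMulti} are at most $2\delta w$ and $\delta w$. Hence $C^{\mathbf 1}\le(1+\varepsilon)q^2w$.

With~\eqref{achMulti} this gives $C\ge(1-\varepsilon)\alpha C^{\mathbf 1}$, and Theorem~\ref{thmUpper} gives $C^{\mathbf 1}>0$. For fixed $\varepsilon$ we have $m=O(\alpha)$, $q=O(\alpha^2)$ and $w=O(\alpha)$. The number of nodes, including the idle nodes of Remark~\ref{remAntenna}, is $O(\alpha q^2(m+w))=O(\alpha^6)$. This proves Theorem~\ref{thmMulti}.

\section{A Network with One Source and One Destination}\label{secSingle}
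In this section we prove Theorem~\ref{thmSingle}. Merging the sources of the previous network does not work, because a common source could clear each bus by precoding. We therefore provide a bus for \emph{every} way of choosing one source antenna per level. The converse shows that the source cannot usefully coordinate most of these choices.

\subsection{Network Model and Achievability}
Let $J,K,w$ be positive integers and set $P\triangleq3K^24^w$. The source receives nothing. It has an antenna $X_{t,j}$ of power $P$ for each $t\in[\alpha]$ and $j\in[J]$.

For a word $u$ over $[J]$, let $u(t)$ be its $t$th letter and let $u[t]$ be its prefix of length $t$. Put $V_\emptyset\triangleq0$. For $u\in[J]^t$, define
\[
B_u\triangleq V_{u[t-1]}+X_{t,u(t)}\quad(1\le t\le\alpha),\qquad V_u\triangleq B_u+A_u\quad(1\le t<\alpha).
\]
Here helper $u$ receives $O_u=B_u+Z_u$ in stage $t$, and transmits $A_u$ with power $P$ in stage $t+1$.

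Each pair $(t,j)$ has $m\triangleq J^{\alpha K}$ listeners, one for each $K$-tuple $a=(u_1,\ldots,u_K)$ of words in $[J]^\alpha$. This listener receives
\begin{equation}
Y_{t,j,a}=X_{t,j}+\sum_{k=1}^KV_{u_k[t-1]}+\sqrt K\,Z_{t,j,a}.\label{listener2}
\end{equation}
The inputs of the listeners, the outputs~\eqref{dest} of the destination and the remaining stages are as in Section~\ref{secMulti}.

If $A_u=-O_u$ for all $u$, then $V_u=-Z_u$. The total noise in~\eqref{listener2} then has variance at most $K^2+K\le(P-3)/4^w$. Sending a separate part of the message on each source antenna, the scheme of Section~\ref{secAch} gives
\begin{equation}
C\ge\alpha Jw.\label{achSingle}
\end{equation}

For the converse, fix a unit-delay code of length $n$. Let $\omega$ consist of the message $W$ and the noises of the helpers. All signals $X_{t,j}$, $B_u$ and $V_u$ are functions of $\omega$ and have norm at most $2\alpha\sqrt{nP}$. Fix a positive integer $s\le\min\{K,m\}$. For the rest of this section, let
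\[
\Lambda\triangleq\tfrac12\log\big((K+1)^2(1+4\alpha^2P)\big),\qquad r\triangleq2sK+2,\qquad Q\triangleq\lceil2\alpha r\Lambda\rceil.
\]

\subsection{Using Random Probes to Weaken Coordination by the Source}
Let $\Theta=(\theta_1,\ldots,\theta_{Qr+1})$ consist of independent uniform words in $[J]^\alpha$, independent of the network. Define the $i$th \emph{probe}
\[
\xi_i\triangleq\big(X_{t,\theta_i(t)}+\hat Z_{i,t},\ V_{\theta_i[t-1]}+\check Z_{i,t}\big)_{t\in[\alpha]},
\]
where all the added noises are fresh. The pairs $(\theta_i,\xi_i)$ are i.i.d.\ given $\omega$, and hence exchangeable. Consequently
\[
\eta_p\triangleq h(\xi_{p+1}|\xi_1,\ldots,\xi_p,\Theta)-2\alpha h_0
\]
is nonincreasing in $p$. By~\eqref{maxent}, it lies in $[0,2\alpha n\Lambda]$. Some $p\in\{0,r,\ldots,(Q-1)r\}$ therefore satisfies
\[
\eta_p-\eta_{p+r}\le2\alpha n\Lambda/Q\le n/r.
\]
Fix this $p$ and let $\Gamma\triangleq(\Theta,\xi_1,\ldots,\xi_p)$. The total correlation of $\xi_{p+1},\ldots,\xi_{p+r}$ given $\Gamma$ equals
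\begin{equation}
\sum_{i=0}^{r-1}(\eta_p-\eta_{p+i})\le n.\label{tc}
\end{equation}
Moreover, $I(\omega;\Gamma)=\sum_{i<p}\eta_i\le2\alpha Qr\,n\Lambda$. The outputs $D_{t,j}$ are independent given $(\omega,\Gamma)$, so
\begin{equation}
I\big(W;(D_{t,j})_{t,j}\big)\le2\alpha Qr\,n\Lambda+\sum_{t,j}I(\omega;D_{t,j}|\Gamma).\label{split2}
\end{equation}

\subsection{Replacing the Destination by Two Samples of Listeners}
Fix $t\in[\alpha]$. Let $j^*\triangleq\theta_{p+1}(t)$, $D\triangleq D_{t,j^*}$ and $\bar U\triangleq\bar U_{t,j^*}$. The words $\theta_i$ with $i>p$ are independent of the network and the first $p$ probes. Therefore
\begin{equation}
\sum_jI(\omega;D_{t,j}|\Gamma)=J\,I(\omega;D|\Gamma).\label{average}
\end{equation}

From probe $p+1$ take the component $x\triangleq X_{t,j^*}+\hat Z$, where $\hat Z\triangleq\hat Z_{p+1,t}$. From the next $2sK+1$ probes take
\[
v_k\triangleq V_{\theta_{p+2+k}[t-1]}+\check Z_{p+2+k,t},\qquad0\le k\le2sK.
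\]
These lower-case letters denote random vectors. Define
\[
S_a\triangleq\sum_{k=(a-1)K+1}^{aK}v_k\quad(a\in[2s]),\qquad y\triangleq(x+S_a)_{a\le s},\qquad y'\triangleq(x+S_a)_{a>s}.
\]

The $K$ words used in $S_a$ name a uniformly random listener of $(t,j^*)$. Given $\omega$, $j^*$ and these words, the vector $X_{t,j^*}+S_a$ has the law of that listener's output~\eqref{listener2}. Apply the listener's encoder to this vector, and let $\tilde U$ be the average of the results over $a\le s$. Then $\tilde U$ is a function of $(y,\hat Z,\Gamma)$.

Given $(\omega,j^*)$, the vectors $\bar U$ and $\tilde U$ are independent and have the same mean. They are averages of $m$ and of $s$ independent vectors respectively, each of squared norm at most $nw$. Thus
\begin{equation}
\E\|\bar U-\tilde U\|^2\le\frac{nw}m+\frac{nw}s\le\frac{2nw}s.\label{sample}
\end{equation}
It follows that
\begin{align}
I(\omega;D|y,\Gamma)&\le I(\omega;\hat Z|y,\Gamma)+I(\omega;D|y,\hat Z,\Gamma)\notag\\
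&\stackrel{\text{(a)}}{\le}I(\hat Z;y|\omega,\Gamma)+\varphi(\sqrt3\,\bar U|y,\hat Z,\Gamma)\notag\\
&\stackrel{\text{(b)}}{\le}\frac n2\log\Big(1+\frac sK\Big)+\frac{nw}2\log\Big(1+\frac6s\Big)\le\frac n2+\frac{9nw}{2s},\label{leak}
\end{align}
where
\begin{enumerate}
\item[(a)] uses the independence of $\hat Z$ and $(\omega,\Gamma)$, and data processing through $\bar U$;
\item[(b)] uses~\eqref{maxent} and~\eqref{sample}, and the fact that given $(\omega,\Gamma)$ the tuple $y$ amounts to $s$ observations of $\hat Z$ in independent noises of variance $K$.
\end{enumerate}
The same bound holds with $y'$ in place of $y$. Since $D$ is independent of $(y,y')$ given $(\omega,\Gamma)$, we have $I(y;D|y',\Gamma)\le I(\omega;D|y',\Gamma)$. Hence
\begin{align}
I(\omega;D|\Gamma)&\le I(y;D|\Gamma)+I(\omega;D|y,\Gamma)\notag\\
&\le I(y;y'|\Gamma)+I(\omega;D|y',\Gamma)+I(\omega;D|y,\Gamma)\notag\\
&\le I(y;y'|\Gamma)+n+9nw/s.\label{twosamples}
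\end{align}

\subsection{Bounding the Information Common to the Two Samples}
In this subsection, all entropies and mutual informations are conditioned on $\Gamma$. By~\eqref{tc}, the following holds.
\begin{description}
\item[$(\ast)$] Functions of pairwise disjoint subfamilies of $(x,v_0,\ldots,v_{2sK})$ have total correlation at most $n$.
\end{description}
Let $S\triangleq(S_a)_{a\le s}$, $S'\triangleq(S_a)_{a>s}$ and $y^+\triangleq(x+v_0+S_a)_{a\le s}$. Then
\begin{align}
I(y;y')&\le I(x;y)+I(S;S'|x)\notag\\
&\stackrel{\text{(a)}}{\le}I(x;v_0,y^+)+n\notag\\
&\stackrel{\text{(b)}}{\le}I(x;y^+)+I(v_0;y^+|x)+2n\notag\\
&\stackrel{\text{(c)}}{\le}I(x;x+v_0)+I(v_0;y^+|x)+3n\notag\\
&\stackrel{\text{(d)}}{\le}h(x+v_0)-h(v_0)+\sum_{a=1}^s\big(h(v_0+S_a)-h(S_a)\big)+5n.\label{common}
\end{align}
Each added $n$ comes from $(\ast)$, as follows.
\begin{enumerate}
\item[(a)] The tuple $y$ is a function of $(v_0,y^+)$, and $I(S;S'|x)\le I(S;S',x)\le n$.
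\item[(b)] We have $I(x;v_0,y^+)\le I(x;v_0)+I(x,v_0;y^+)$ and $I(x;v_0)\le n$.
\item[(c)] The tuple $y^+$ is a function of $(x+v_0,S)$, and $I(x;S|x+v_0)\le I(x,v_0;S)\le n$.
\item[(d)] We have $h(v_0|x)\ge h(v_0)-n$ and $h(S|x,v_0)\ge\sum_{a\le s}h(S_a)-n$.
\end{enumerate}

By exchangeability, every sum of $k$ distinct $v_i$ has the same entropy $g(k)$. Each term of the sum in~\eqref{common} thus equals $g(K+1)-g(K)$. For every $k\in[K]$, two more uses of $(\ast)$ give
\begin{align*}
g(K+1)-g(K)&\le I(v_0;v_0+\cdots+v_K)\\
&\le I(v_0;v_0+\cdots+v_k)+n\\
&\le g(k+1)-g(k)+2n.
\end{align*}
We have $g(1)\ge h_0$, and the maximum-entropy bound gives $g(K+1)\le h_0+n\Lambda$. Averaging over $k\in[K]$ therefore yields
\begin{equation}
g(K+1)-g(K)\le n\Lambda/K+2n.\label{increment}
\end{equation}

\subsection{Using the Unit Delay to Sum over the Levels}
Let $\beta_t$ and $\nu_t$ be the averages of $\varphi(B_u|\Gamma)$ and $\varphi(V_u|\Gamma)$ over $u\in[J]^t$, so that $\nu_0=0$. Let $u^*$ be the word $\theta_{p+2}[t-1]$ followed by $j^*$. It is uniform on $[J]^t$ and independent of the network and the first $p$ probes. The vector $x+v_0$ equals $B_{u^*}$ plus fresh noise of variance $2$. Therefore
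\[
h(x+v_0|\Gamma)\le\beta_t+h_0+n/2,\qquad h(v_0|\Gamma)=\nu_{t-1}+h_0.
\]
Substituting these and~\eqref{increment} into~\eqref{common}, and using~\eqref{average} and~\eqref{twosamples}, we get
\begin{equation}
\frac1J\sum_jI(\omega;D_{t,j}|\Gamma)\le\beta_t-\nu_{t-1}+n\Big(\frac{s\Lambda}K+\frac{9w}s+2s+\frac{13}2\Big).\label{level}
\end{equation}

Let $1\le t<\alpha$ and fix a value of $\Theta$. The noise $Z_u$ can affect probe $i$ only if $u$ is a prefix of $\theta_i$. If $u\in[J]^t$ is a prefix of none of $\theta_1,\ldots,\theta_p$, then $Z_u$ is independent of $(B_u,\xi_1,\ldots,\xi_p)$, and Lemma~\ref{lemHelper} applies to helper $u$. For the at most $p\le Qr$ other words, we bound the term for $B_u$ by $n\Lambda$ using~\eqref{maxent}. Averaging over $u$ and $\Theta$ gives
\[
\beta_t\le\nu_t+\frac n2+\frac{Qr\,n\Lambda}{J}.
\]
Also $\beta_\alpha\le n\Lambda$. Summing~\eqref{level} over $t$, and applying~\eqref{split2} and Fano's inequality, we obtain
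\begin{equation}
\frac{C^{\mathbf 1}}J\le\Lambda+\frac{\alpha s\Lambda}K+\frac{9\alpha w}s+\alpha(2s+7)+\frac{3\alpha Qr\Lambda}J.\label{convSingle}
\end{equation}

\subsection{Choosing the Parameters}
Let $\delta\triangleq\varepsilon/7$, $s\triangleq\lceil9\alpha/\delta\rceil$ and $K\triangleq\lceil\alpha s/\delta\rceil$. The difference $\Lambda-w$ stays bounded as $w\to\infty$. We can thus choose $w$ with $\Lambda\le(1+\delta)w$ and $\alpha(2s+7)\le\delta w$. None of $\Lambda$, $r$ and $Q$ depends on $J$, so we finally choose $J\ge3\alpha Qr/\delta$. This also ensures $m\ge s$.

The five terms in~\eqref{convSingle} are at most $(1+\delta)w$, $2\delta w$, $\delta w$, $\delta w$ and $2\delta w$. Hence $C^{\mathbf 1}\le(1+\varepsilon)Jw$. Together with~\eqref{achSingle} and Theorem~\ref{thmUpper}, this proves Theorem~\ref{thmSingle}.

\section{Networks of Single-Antenna Nodes}\label{secAntenna}
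\begin{Corollary}
Theorems~\ref{thmMulti} and~\ref{thmSingle} remain true when every non-idle node has at most one transmit antenna and one receive antenna, with $\alpha^7$ in place of $\alpha^6$ in Theorem~\ref{thmMulti}.
\end{Corollary}
\begin{IEEEproof}
Replace each multi-antenna node by a cluster. A listener, or the source of Section~\ref{secSingle}, hands each of its transmit antennas to a new relay and broadcasts to these relays on a new antenna. The destination hands each of its receive antennas to a new relay, and hears these relays through one multiple-access link. The new links are heard only inside their own cluster. New transmit antennas belong to stage $1$ and new receive antennas to stage $\alpha$.

If the gains of the new links are large enough, the clusters can decode and forward the messages of Section~\ref{secAch} at the cost of a fixed number of extra blocks. Thus~\eqref{achMulti} and~\eqref{achSingle} still hold.

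Conversely, each original node can simulate its cluster by generating the internal noises privately. A unit-delay code for the new network therefore gives a randomized unit-delay code for the old one. Some fixed value of the private noises meets the power constraints and does not increase the average error probability. Thus~\eqref{convMulti} and~\eqref{convSingle} still hold. The network of Section~\ref{secMulti} now has $O(\alpha q^2mw)=O(\alpha^7)$ nodes.
\end{IEEEproof}

After the idle nodes are deleted, these are ordinary full-duplex Gaussian relay networks, and the helpers are relays without delay in the sense of~\cite{EHM}.

\section{Concluding Remarks}\label{secEnd}
The delay-independence of AWGN networks proved in~\cite{Fong} relies on the absence of crosstalk between stages. If only the noises are independent, it does not hold even up to a constant factor. When one channel may span $L$ stages, the smallest factor valid for all Gaussian networks is exactly $L$, even for a single message with a single destination.

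Two questions about network size remain open. The largest gain on $N$ nodes lies between $cN^{1/6}$ and $N^2$, and we do not know the correct exponent. Our single-source network has size superpolynomial in $\alpha$, because it contains a bus for every choice of antennas. We do not know whether a single source can gain a factor polynomial in $N$.

\end{document}
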